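# Private Roundings Resonate: False-Alarm Laws for Scaled Low-Precision Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic test oracles for low-precision kernels combine the rounding errors of different tensor elements in quadrature unless those errors share an origin. We ask how often this raises a false alarm in actual round-to-nearest arithmetic. We study the simplest program with no shared origin: multiply a low-precision tensor by one exact scalar, store it in the same format, and reduce it. The scalar is log-uniform and independent of the tensor, and the exponent range is unbounded. No model of the rounding errors is assumed.

Let $u$ be the unit roundoff. For every input with a nonzero exact result and every fixed reduction order, a relative tolerance $\tau\in[u^2,u/3]$ rejects the correct kernel with probability at least $u^2/(20\tau)$. In an explicit bf16 case, a check with nominal budget $10^{-6}$ fails for more than 1% of scalars. For positive random inputs with a smooth, exponentially decaying density, we find the exact law as $u\to0$. The relative bias has order $u^2\log(1/u)$, and its limit is a scale mixture of Cauchy laws. For every $\tau=o(u)$, the probability that the bias exceeds $\tau$ in magnitude is asymptotic to the average of $\frac2\pi\arctan(\gamma u^2\log(u/\tau)/\tau)$, where $\gamma$ is an explicit function of the scalar.

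## 1 Introduction

Low-precision kernels often multiply a whole tensor by one number, such as a gain, a temperature or a quantization scale. Each product is rounded separately, and a later reduction adds up the errors.

The numoracle system of Shi [1] derives acceptance regions for such programs. Its calculus records where every error comes from. An error copied by a broadcast adds coherently. Errors committed at different elements are *private* and add in quadrature. The guarantee assumes conditionally centered errors, following Higham and Mary [2, 3]. Shi notes that this assumption is an idealization that fails on structured tensors, and considers it plausible when inputs randomize their low-order bits.

Suppose the broadcast scalar is exact, so that it has no error to share. How often do the private errors nevertheless align? The answer depends on the rational approximations of the scalar, and randomizing the tensor does not remove the effect. Our contributions, for a log-uniform scalar independent of the tensor, are:

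- *A limit for every input.* For relative tolerances between $u^2$ and $u/3$, tolerance times false-alarm probability is at least $u^2/20$. The bound holds at finite precision and for every tensor length (Section 4).
- *The bias law.* For smooth positive input laws with exponential decay, one asymptotic formula describes the bias from its Cauchy bulk through the whole tail $\tau=o(u)$ (Section 5.1).
- *Consequences for oracles.* For those inputs and exact accumulation, we obtain the asymptotic false-alarm rate of the square-root check at small nominal budgets. We also show that averaging a fixed number of runs does not shrink the bias (Section 5.2).

Earlier work shows that multiplier roundoff depends on the coefficient [6, 7] and that bias limits centered models [5]. Kesten [11] proved a Cauchy law for unweighted sawtooth sums with a random starting point. We know of no earlier input-independent trade-off between tolerance and false alarms, and of no limit law or tail formula for this floating-point bias (Section 7).

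## 2 Background and Motivation

### 2.1 Formats and Private Errors

We use a binary format with $p$ significand bits and unbounded exponent range. Write $\mathrm{fl}$ for rounding to nearest, $u=2^{-p}$ and $M=2^{p-1}$. Every positive float is $2^jk/M$ with integers $j$ and $M\le k<2M$. For bf16, $u=2^{-8}$ and $M=128$. Logarithms are natural.

For a nonnegative float vector $x$ of length $n$ and a scalar $r>0$, consider

$$o=\sum_{i=1}^n \mathrm{fl}(rx_i),\qquad v=r\|x\|_1 .$$

The calculus of [1] assigns the $i$-th product a private error of size $urx_i$. With exact accumulation, its bound check passes precisely when

$$|o-v|\le\lambda\,u\,r\,\|x\|_2 .\tag{1}$$

For one output and budget $\delta$ it takes $\lambda=\sqrt{2\log(8/\delta)}$, which is just below $5.64$ at $\delta=10^{-6}$. The relative tolerance in (1) does not depend on $r$. For entries of comparable size it decays like $\lambda u/\sqrt n$.

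### 2.2 Two Ways Private Errors Align

**Stagnation.** If $1<r\le1+u/2$, then $\mathrm{fl}(rx_i)=x_i$ for every $i$, so all errors have one sign. This familiar case occupies a set of scalars of measure about $u$.

**Near-ties.** Let $r$ be slightly above $3/2$. If $kr<2M$, every odd significand $k$ rounds up by almost half a unit, while every even one is almost exact.

A similar alignment occurs near every fraction. Its strength falls with the denominator, but the number of fractions grows. A longer vector makes (1) tighter and exposes more of them.

## 3 Problem Formulation

**Definition 3.1 (Scaling kernel).** A *scaling kernel* is a deterministic map $K(x,r)=G(x,\mathrm{fl}(rx))$, where $x$ is a float vector, rounding is elementwise, and $G(x,2y)=2G(x,y)$. Its reference value is $v=r\,c(x)$ for some function $c$.

Any floating-point evaluation of a linear form in the stored products qualifies, whatever its fixed order and accumulator. We use two assumptions.

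- **H1** *(Scalar.)* $\log_2 r$ is uniform on $[0,1)$ and independent of $x$.
- **H2** *(Smooth inputs; Section 5 only.)* The $x_i$ are independent copies of $X=\mathrm{fl}(X^\circ)$. The law of $X^\circ$ does not depend on $p$. It has a density $g\in C^2[0,\infty)$ that is positive on $(0,\infty)$, and $g,g',g''$ are all $O(e^{-ct})$ for some $c>0$.

Magnitudes of Gaussian variables satisfy H2. Probabilities refer only to the draw of the inputs.

## 4 A Limit for Every Input

**Theorem 4.1 (Tolerance versus false alarms).** Let $K$ be a scaling kernel, let $x$ be any input with $c(x)\ne0$, and let $u^2\le\tau\le u/3$. Under H1,

$$\Pr\big[\,|K(x,r)-v|>\tau|v|\,\big]\ \ge\ \frac1{\log2}\sum_{\substack{q\text{ odd}\\ q\le u/(2\tau)}}n_q\Big(\frac uq-2\tau\Big)\ \ge\ \frac{u^2}{20\,\tau},\tag{2}$$

where $n_1=1$ and $n_q=\varphi(q)/2$ for $q\ge3$, with $\varphi$ Euler's function.

The proof (Appendix A) finds many intervals on which the stored tensor is frozen while the reference keeps moving.

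**Lemma 4.2 (Plateaus).** Let $r_0=2a/q\in(1,2]$ with $a$ an integer and $q$ odd. For every float $x$, the map $r\mapsto\mathrm{fl}(rx)$ is constant on

$$J(r_0)=\{r:\ |1-r_0/r|\le u/(2q)\}.$$

The term $q=1$ of (2) is stagnation. The other terms make the lower bound for check (1) grow like $u\sqrt n/\lambda$ for entries of comparable size. The theorem also applies to a realistic precision plan.

**Corollary 4.3 (A bf16 case).** Let $x$ be any nonzero, nonnegative bf16 vector of length $2^{16}$ with $\|x\|_1\ge200\|x\|_2$. Draw $r$ as in H1 and round it to fp32. Let the plan multiply in fp32, store the products in bf16, and accumulate and return the sum in fp32. In accuracy mode at $\delta=10^{-6}$, the probabilistic bound check of [1] rejects every correct kernel with a fixed reduction order with probability greater than $0.01$.

Gaussian magnitudes of this length have $\|x\|_1/\|x\|_2\approx204$. The corollary does not contradict the soundness theorem of [1], which is conditional on its rounding model. It measures the distance between that model and the arithmetic.

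## 5 The Bias Law and Its Consequences

### 5.1 Bulk and Tail

Assume H2, put $\mu_j=\mathbb E(X^\circ)^j$, and define the relative bias

$$b(r)=\frac{\mathbb E_X[\mathrm{fl}(rX)-rX]}{r\mu_1}.$$

The input law enters through the folded density $w(t)=\sum_{j\in\mathbb Z}4^jg(2^jt)$. Let $w_1=w(1)$ and $w_*=w(2/r)$. Let $A$ be the larger and $A'$ the smaller of $w_1$ and $2w_*$, and set

$$\gamma(r)=\frac{27w_*+6w_1+6A+2A'^2/A}{24\pi\,r\,\mu_1}.\tag{3}$$

**Theorem 5.1 (Bias law).** Assume H1 and H2, and let $p\to\infty$.

(a) The ratio $b(r)/(u^2\log(1/u))$ converges in law to $\gamma(r)\,\mathcal C$, where $\mathcal C$ is a standard Cauchy variable independent of $r$.

(b) For every sequence $\tau>0$ with $\tau/u\to0$,

$$\Pr\big[\,|b(r)|>\tau\,\big]\ \sim\ \mathbb E_r\left[\frac2\pi\arctan\frac{\gamma(r)\,u^2\log(u/\tau)}{\tau}\right].\tag{4}$$

Both statements remain true if $r$ and each product are first rounded to $P\ge2p$ bits.

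Put $c_g=\frac2\pi\mathbb E\gamma(r)$, which is about $0.24$ for Gaussian magnitudes. When $u^2\log(1/u)\ll\tau\ll u$, formula (4) reads $c_g\,u^2\log(u/\tau)/\tau$. Thus the bias meets the bound of Theorem 4.1 up to one logarithm. For $u\ll\delta\ll1$, the level that $|b|$ exceeds with probability $\delta$ is asymptotic to

$$c_g\,u^2\log(\delta/u)/\delta .$$

This grows like $1/\delta$ up to a logarithm, whereas the tolerance in (1) grows like $\sqrt{\log(1/\delta)}$.

*Proof sketch.* The bias is a weighted sawtooth sum over the $M$ significands. We expand it into one term for each fraction $a/q$ near $\alpha=r/2$. The term behaves like $\Psi/(q^2(\alpha-a/q))$, where $\Psi$ is a piecewise linear function of two fast phases. These phases come from the points where the input and output grids change spacing. Weak terms cancel in mean square. One strong term produces the tail, and asymptotically independent strong terms produce the bulk. Appendix A gives the full proof.

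### 5.2 False Alarms and Pooling

**Corollary 5.2 (False-alarm rate).** Assume H1, H2 and exact accumulation. Let $p\to\infty$, with $n$ and $\lambda$ varying so that

$$\lambda^2\ge3\log(1/u)\qquad\text{and}\qquad T=\frac{\mu_1\sqrt n}{\lambda\sqrt{\mu_2}}\to\infty .$$

Then check (1) fails with probability asymptotic to $\mathbb E_r\big[\frac2\pi\arctan(\gamma(r)\,uT\log T)\big]$.

The rate is asymptotic to $c_g\,uT\log T$ while this quantity tends to zero. It tends to one when $uT\log T\to\infty$. The condition on $\lambda$ holds for both bf16 and fp16 at $\delta=10^{-6}$.

Shi warns that a test pooled over runs must allow for the systematic deviations of correct kernels [1]. Since an average of independent Cauchy variables is again Cauchy, Theorem 5.1(a) gives one form of this difficulty.

**Corollary 5.3 (Pooling).** Assume H2, fix $R$, and draw $r_1,\dots,r_R$ independently as in H1. As $p\to\infty$, the mean of the $b(r_i)$, divided by $u^2\log(1/u)$, converges in law to $\big(R^{-1}\sum_i\gamma(r_i)\big)\mathcal C$. Its scale is at least $\min\gamma>0$ for every $R$.

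## 6 Discussion

**Scope.** The effect matters when stored products feed a reduction whose terms add coherently, so that the relative tolerance falls below $u$. The bounds in the GPU campaigns of [1] are mostly dominated by the final store, so our results are compatible with the absence of false alarms there. We do not treat scalars computed from the same tensor, as in RMSNorm.

**What an oracle can do.** It can charge the scaling step in the worst case, as the fixed-input mode of [1] does. For a nonnegative sum this costs a relative tolerance of $u$. If $\delta<3u/20$ and $p\ge2$, Theorem 4.1 shows that no relative tolerance independent of $r$ can improve on this by more than a factor of three. To do better, an oracle must inspect the value of $r$. Under H2, it can recentre the check by $nr\mu_1b(r)$, after which the residual is a sum of independent centered terms.

**Limits.** Section 4 holds at finite precision. Section 5 is asymptotic, without a convergence rate, and we report no experiments. We do not know whether the logarithm in (4) is forced for plain summation of every nonnegative vector.

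## 7 Related Work

**Probabilistic roundoff analysis.** Square-root bounds under independent or mean-independent errors are developed in [2, 3] and composed into an oracle in [1]. Constantinides et al. [4] compute roundoff distributions for programs with random inputs. Sao et al. [5] give a second-moment theory of reduction trees and report that bias in positive low-precision sums limits it. A recent study [8] observes that a nonzero mean error persists as the number of rows grows. We determine the distribution of such a mean error for scaling.

**Multiplication by constants.** Fixed-point roundoff statistics are known to depend on the multiplier coefficient [6, 7]. Brisebarre and Muller [9] use continued fractions to study correctly rounded multiplication by a constant. The parity argument in Lemma 4.2 is of the same kind as the exclusion arguments for division [10]. Our contribution there is to sum over the plateaus and obtain a limit on oracles.

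**Sums over rotations.** Kesten's theorem [11] concerns $\sum_{k\le N}(\{k\alpha+\beta\}-\frac12)$ with independent uniform $\alpha$ and $\beta$. Related limit laws are known for Dedekind sums [12] and cotangent sums [13]. Our sum has no random shift, has nonconstant weights, and changes grid at a point that moves with $\alpha$, so we prove its law directly. The plan of isolating resonant harmonics and showing that they are asymptotically Poisson comes from Kesten and from Dolgopyat and Fayad [14]. We evaluate the scale with Bernoulli polynomials, as Borda [15] does for Kesten's constant. Lemma A.2 is an overlap estimate in the style of Duffin and Schaeffer [16]. These weak limit laws do not give tail asymptotics such as (4), which false-alarm rates require.

## 8 Conclusion

Rounding errors need no common origin to add coherently. An exact shared scalar suffices, because a low-precision tensor takes its significands from a short arithmetic progression. For a log-uniform scalar and relative tolerances $\tau\in[u^2,u/3]$, this forces a false-alarm probability of at least $u^2/(20\tau)$ on every input with a nonzero exact result. For smooth positive inputs, formula (4) gives the exact asymptotic law of the bias.

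## Appendix A: Proofs

### A.1 Plateaus

*Proof of Lemma 4.2.* By symmetry and scaling, take $x=k$ with $M\le k<2M$. For $r\in J(r_0)$,

$$r\ge\frac{1+1/q}{1+u/(2q)}>1,\qquad kr\le\frac{2(2M-1)}{1-u/2}<4M .$$

Suppose $\mu=kr$ is a rounding boundary. Then $\mu$ is either half an odd integer below $2M$, or an odd integer below $4M$. Since $q$ is odd, $|2ka/q-\mu|$ is at least $1/(2q)$ in the first case and at least $1/q$ in the second. In both cases it exceeds $\mu u/(2q)$, which contradicts $r\in J(r_0)$. ∎

*Proof of Theorem 4.1.* The verdict is unchanged when $r$ doubles, so we may use the octave $(\omega,2\omega]$ with $\omega=1/(1-u/2)$. Take all reduced $a/q\in(1/2,1]$ with $q$ odd and $q\le U:=u/(2\tau)$. There are $n_q$ for each $q$, and $3/2\le U\le1/(2u)$.

Their plateaus lie in this octave, because $u(q+2)<2$. They are disjoint: a common point $r$ of two of them would give

$$\frac2{qq'}\le\frac{ru}2\Big(\frac1q+\frac1{q'}\Big),$$

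hence $4\le ru(q+q')\le r$, which is impossible.

Put $\ell(z)=\log\frac{1+z}{1-z}$, so that $\ell'\ge2$. A plateau has logarithmic length $\ell(u/(2q))$. On it $K$ is constant, so the accepted scalars occupy logarithmic length at most $\ell(\tau)$. The rejected length is therefore at least $u/q-2\tau$. This proves the first inequality.

The sum in (2) equals $(u/U)\int_1^UN(s)\,ds$, where

$$N(s)=\frac12+\frac12\sum_{q\le s,\ q\text{ odd}}\frac{\varphi(q)}q .$$

The ratio $\varphi(q)/q$ is at least one minus the sum of the reciprocals of the primes dividing $q$. The squared reciprocals of the odd primes sum to less than $3/14$. Hence $N(s)\ge\frac12+\frac12\big(\frac{s-1}2-\frac{3s}{14}\big)=\frac s7+\frac14$. For $U\ge3/2$ the integral is then at least $U^2/14$. The probability is at least $u^2/(28\tau\log2)\ge u^2/(20\tau)$. ∎

*Proof of Corollary 4.3.* Let $u'=2^{-24}$ and $n=2^{16}$. The accumulation rule of [1] adds a component of proxy $n(u'e^{nu'}\hat S)^2$, where $\hat S\le(1+u)(1+u')v$. All components have disjoint origins and combine in quadrature. Including the fp32 product and output roundings, the bound $B$ satisfies

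$$\frac B{uv}\le5.64\sqrt{1.001\cdot200^{-2}+1.02\cdot2^{-16}}<\frac1{27}.$$

Rounding the scalar and the product to fp32 moves each effective log-multiplier by less than $3u'$. It moves $\log v$ by less than $2u'$. The plateau argument therefore applies with $\tau=u/26\ge u/27+5u'$. The sum in (2) over $q=1,3,\dots,11$ exceeds $1.79u$, and $1.79/(256\log2)>0.01$. ∎

### A.2 Expansion into Resonances

**Setting.** Put $L=\log M$, $e(t)=e^{2\pi it}$ and $\alpha=r/2\in\Omega=[1/2,1]$. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. Norms and measures refer to Lebesgue measure on $\Omega$. Constants may depend on $g$, $M$ is large, and $Q$ always denotes a power of two. We use three standard facts.

- **F1** *(First-derivative test.)* If $\Phi'$ is monotone and $|\Phi'|\ge\omega$ on an interval, then $|\int h\,e(\Phi)|\le C(\|h\|_\infty+\operatorname{Var}h)/\omega$ there.
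- **F2** *(Farey counts.)* An interval $I$ contains $\varphi(q)|I|+O(d(q))$ reduced fractions of denominator $q$, where $d$ counts divisors. Over the classes $q$ odd, $q\equiv2$ and $q\equiv0\pmod4$, we have $\sum_{q\le N}\varphi(q)\sim\frac3{\pi^2}\pi_cN^2$ with $\pi_c=\frac23,\frac16,\frac16$ respectively.
- **F3** *(Divisor bounds.)* $|\sum_{a\bmod q,\,(a,q)=1}e(ma/q)|\le\gcd(q,m)$, and $\sum_{m\le N}d(m)^2=O(N\log^3N)$.

Let $\operatorname{err}(t)$ be the nearest integer to $t$, minus $t$. Apart from ties, $\mathrm{fl}(kr)-kr$ equals $f^-(k\alpha)$ if $k<M/\alpha$ and $f^+(k\alpha)$ otherwise. Here $f^-(t)=\operatorname{err}(2t)$ and $f^+(t)=2\operatorname{err}(t)$, so

$$f^\pm(t)=\sum_{m\ge1}\frac{2c^\pm(m)}{\pi m}\sin2\pi mt,\qquad c^-(m)=\cos\frac{\pi m}2,\quad c^+(m)=(-1)^m .$$

Let $W^-$ and $W^+$ be $w(t/M)$ restricted to $[M,M/\alpha)$ and $[M/\alpha,2M)$, and define

$$S(\alpha)=\sum_\pm\sum_{k\in\mathbb Z}W^\pm(k)f^\pm(k\alpha).$$

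By H2, $w$ is positive and $C^2$ on $[1,2]$, with $w(2)=w_1/4$. Moreover $\Pr[X=2^jk/M]$ equals $2^jM^{-1}g(2^jk/M)$ up to $O(4^jM^{-2}e^{-c2^j})$ for $k>M$, and up to $O(2^jM^{-1}e^{-c2^{j-1}})$ for $k=M$. Summing over $j$ and $k$ gives, uniformly in $r$,

$$M^2r\mu_1\,b(r)=S(\alpha)+O(1).\tag{5}$$

For a reduced fraction $\rho=a/q\in[1/4,5/4]$ with $q\le2M$, put

$$\theta=q\alpha-a,\quad s=q\theta,\quad\zeta=M\theta,\quad\zeta'=\frac{M\theta}\alpha,\quad V_\rho=\min\Big(\frac1{|s|},\sqrt{\frac M{q|s|}}\Big).$$

With $\Lambda(t)=\frac14-\langle t\rangle$, define

$$\Psi_q(\zeta,\zeta')=\begin{cases}w_*\big(\max(\langle\zeta'\rangle,\frac14)-\frac5{16}\big)&q\text{ odd},\\ w_*\Lambda(\zeta')-\frac12w_1\Lambda(\zeta)&q\equiv2\pmod4,\\ \frac12w_1\Lambda(\zeta)&q\equiv0\pmod4.\end{cases}$$

For independent uniform phases, $\Lambda$ is uniform on $[-\frac14,\frac14]$. The three values of $\mathbb E|\Psi_c|$ are $9w_*/128$, $A/16+A'^2/(48A)$ and $w_1/16$. Therefore

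$$\gamma_0(\alpha):=\frac6\pi\sum_c\pi_c\,\mathbb E|\Psi_c|=\frac{r\mu_1\gamma(r)}4 .\tag{6}$$

**Lemma A.1 (Expansion).** We have $S=\sum_\rho Z_\rho+E_1+E_\infty$ with $\|E_1\|_1\le C$ and $|E_\infty|\le C\log L$. Each $Z_\rho$ vanishes for $|s|>4L$ and satisfies $|Z_\rho|\le CV_\rho$. If $s\to0$ and $M|s|/q\to\infty$, then $sZ_\rho=\Psi_q(\zeta,\zeta')+o(1)$ uniformly.

*Proof.* Fix a smooth even $\chi$ that is nonincreasing on $[0,\infty)$, equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\Delta(t)=\chi(t)-\chi(2t)$. Let $f_Q^\pm$ be the series of $f^\pm$ with its $m$-th term multiplied by $\Delta(m/Q)$.

Since $f^\pm$ has bounded variation, $f_Q^\pm$ is uniformly bounded and has $L^1$ norm $O(1/Q)$ over a period. Likewise $f^\pm-\sum_{Q\le M}f_Q^\pm$ has $L^1$ norm $O(1/M)$. Keeping only $Q\le M$ thus changes $S$ by $O(1)$ in $L^1$.

In block $Q$, convolve $W^\pm$ with the kernel whose Fourier transform is $\chi(\sigma_Q\,\cdot)$, where $\sigma_Q=\max(8,Q/L)$. The change at $k$ is at most a constant times

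$$h_k(\alpha)=\int\big(1+|k-t|/\sigma_Q\big)^{-2}\,d\nu_\alpha(t).$$

Here $\nu_\alpha$ consists of unit atoms at $M$, $M/\alpha$ and $2M$, plus the uniform probability on $[M,2M]$. We have $\sum_kh_k\le C\sigma_Q$. So the blocks with $Q\le8L$ change by $O(\log L)$ in total, pointwise.

For $k\ne0$, the function $h_k$ changes by at most a constant factor when $\alpha$ moves by $1/|k|$ within $\Omega$. Indeed, if $|k|\ge M/2$ then $M/\alpha$ moves by at most 8, and otherwise $|k-M/\alpha|\asymp M$. Hence

$$\int h_k|f_Q^\pm(k\alpha)|\,d\alpha\le\frac CQ\int h_k\,d\alpha .$$

The term $k=0$ vanishes. Each block with $Q>8L$ therefore changes by $O(\sigma_Q/Q)=O(1/L)$ in $L^1$, for a total of $O(1)$.

Now apply Poisson summation in $k$. Write each resulting pair of frequencies as $j(q,a)$ with $a/q$ reduced. The smoothed sum becomes $\sum_\rho Z_\rho$, where

$$Z_\rho=\sum_{j\ge1}\frac{2\chi_{jq}(j\theta)}{\pi jq}\sum_\pm c^\pm(jq)\int W^\pm(t)\sin(2\pi tj\theta)\,dt,\qquad \chi_m(\theta)=\sum_{Q\le M}\Delta(m/Q)\chi(\sigma_Q\theta).$$

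The cutoff $\chi_m$ lies in $[0,1]$ and is nonincreasing in $|\theta|$. It vanishes unless $m\le2M$, $|\theta|\le1/4$ and $m|\theta|\le4L$. It equals 1 if $m\le M$, $|\theta|\le1/8$ and $m|\theta|\le L/2$.

The integrals are $O(\min(M,1/|j\theta|))$, and hence also $O(\sqrt{M/|j\theta|})$. This gives the support and size claims. Integrating by parts twice gives

$$Z_\rho=\frac1{\pi^2s}\sum_{j\ge1}\frac{\chi_{jq}(j\theta)}{j^2}\Big[c^-w_1\cos2\pi j\zeta+(c^+-c^-)w_*\cos2\pi j\zeta'-\tfrac14c^+w_1\cos4\pi j\zeta\Big]+O\Big(\frac q{Ms^2}\Big),\tag{7}$$

where $c^\pm=c^\pm(jq)$. In the stated limit, the cutoff is eventually 1 for each fixed $j$. Finally, $\pi^{-2}\sum_jj^{-2}\cos2\pi j(t+\frac12)=\langle t\rangle^2-\frac1{12}$. Applying this in each class of $q$ sums the series to $\Psi_q$. ∎

### A.3 Overlaps and Weak Resonances

Let $\mathcal F_Q$ be the block of fractions with $Q\le q<2Q$, and let $A_\rho(\delta)=\{\alpha:|s|\le\delta\}$. For a fixed denominator,

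$$\sum_a|\{V_{a/q}>z\}|\le C\min\Big(\frac1{qz},\frac M{q^2z^2}\Big).\tag{8}$$

For $0<z\le M$, the sum of (8) over $q$ is at most $Cz^{-1}\log(2M/z)$.

**Lemma A.2 (Overlaps).** With sums over distinct fractions,

$$\sum_{\rho\in\mathcal F_Q,\ \rho'\in\mathcal F_{Q'}}|A_\rho(\delta)\cap A_{\rho'}(\delta')|\le C\delta\delta',\qquad\sum_{\rho_i\in\mathcal F_{Q_i}}\Big|\bigcap_{i\le k}A_{\rho_i}(\delta)\Big|\le(C\delta)^k .$$

*Proof.* Let $Q\le Q'$ and $\rho\in\mathcal F_Q$. The points of $\mathcal F_{Q'}\cup\{\rho\}$ are $1/(4Q'^2)$-separated. So at most $16hQ'^2$ others lie within $2h$ of $\rho$.

Take $h$ to be the larger of $\delta/Q^2$ and $\delta'/Q'^2$. Each overlap has length at most twice the smaller, and $|\mathcal F_Q|\le CQ^2$. This gives the first bound.

For the second, order the $Q_i$ increasingly. There are at most $CQ_1^2\prod_{i<k}(16\delta Q_{i+1}^2/Q_i^2)$ tuples with a common point. Each contributes at most $2\delta/Q_k^2$. ∎

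**Lemma A.3 (Weak resonances).** For $1\le z\le M$, the sum $R_z=\sum_\rho Z_\rho\mathbf 1[V_\rho\le z]$ satisfies

$$\|R_z\|_2^2\le Cz\log(2M/z)+C(\log L)^4 .$$

*Proof.* Integrating (8) shows that the diagonal terms total $O(z\log(2M/z))$. Each summand is at most $C\min(z,1/|s|)\mathbf 1[|s|\le4L]$. Write this as a mixture of indicators of the sets $A_\rho(\delta)$ and apply Lemma A.2. Within any $N$ blocks, the off-diagonal terms then total $O(N^2\log^2(zL))$ in absolute value.

There are $O(L)$ blocks, so this proves the lemma for $z\ge L^4$. For $z<L^4$, it handles the $O(\log L)$ blocks with $q<L^2$ or $q>M/L^{20}$.

It remains to treat $z<L^4$ and $L^2\le q\le M/L^{20}$. Here $V_\rho\le z$ means $|s|\ge1/z$. The remainder in (7) is $O(L^{-16}/|s|)$, which is negligible by the absolute bound just proved.

By Minkowski's inequality over $j$, it suffices to bound $\|\sum_\rho h_\rho e(\Phi_\rho)\|_2$ uniformly in $j$. The amplitude $h_\rho$ is $O(1/|s|)$, is supported on $1/z\le|s|\le4L$, and has variation $O(z)$. Modulo integers, the phases are either all $lqM\alpha$ or all $-laM/\alpha$, with one integer $l\ge1$. The diagonal is bounded as before.

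If two supports meet, then $|(q-q')\alpha-(a-a')|\le8/L$. For distinct fractions this forces $q\ne q'$ and $|a-a'|\ge|q-q'|/4$. By F1, the pair contributes $O(z^2/(M|q-q'|))$.

For $q<q'$, meeting supports also give $0<|aq'-a'q|\le8Lq'/q$. Each value of $aq'-a'q$ is a multiple of $\gcd(q,q')$ and has $O(\gcd(q,q'))$ solutions. So there are $O(Lq'/q)$ such pairs. The off-diagonal total is at most

$$\frac{Cz^2L}M\sum_{q<q'\le M/L^{20}}\Big(\frac1q+\frac1{q'-q}\Big)\le Cz^2L^{-18}=o(1).\qquad∎$$

### A.4 The Tail

**Proposition A.4.** Let $I\subset\Omega$ be an interval. If $y/L\to\infty$ and $Y=M/y\to\infty$, then

$$|\{\alpha\in I:|S|>y\}|\sim\frac{\log Y}y\cdot\frac2\pi\int_I\gamma_0 .$$

*Proof.* Put $F=(\log Y)/y$. We first prove the formula for $N(y)=\sum_\rho|\{\alpha\in I:|Z_\rho|>y\}|$.

Fix a small $\nu>0$. By (8), denominators outside $[Y^\nu,Y^{1-\nu}]$ contribute $(O(\nu)+o(1))F$. For the others, substitute $s=t/y$. The event $|Z_\rho|>y$ requires $|t|\le C$.

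Consider any sequence of such fractions, in one class modulo 4, that converges to an irrational $\alpha_0$ interior to $I$. For integers $(j_1,j_2)\ne(0,0)$, the phase $j_1\zeta+j_2\zeta'$ has the monotone $t$-derivative

$$\frac Yq\Big(j_1+\frac{j_2a}{q\alpha^2}\Big)=\frac Yq\Big(j_1+\frac{j_2}{\alpha_0}+o(1)\Big).$$

Its magnitude tends to infinity. By F1 and Weyl's criterion, $(t,\zeta,\zeta')$ equidistributes in $[-C,C]\times(\mathbb R/\mathbb Z)^2$. For $t\ne0$, Lemma A.1 turns the event into $|\Psi_q+o(1)|>|t|$. Hence

$$q^2y\,|\{\alpha\in I:|Z_\rho|>y\}|\to2\,\mathbb E|\Psi_q|,\qquad\text{with }w_*=w(1/\alpha_0).$$

The left side is uniformly bounded, and it is eventually zero if $\alpha_0$ lies outside the closure of $I$. By F2, the measure $(\log Y)^{-1}\sum q^{-2}\delta_{a/q}$ over these fractions in class $c$ converges weakly to $(1-2\nu)\frac6{\pi^2}\pi_c\,d\alpha$. The extended continuous mapping theorem lets us sum the limits. Letting $\nu\to0$ and using (6) gives $N(y)\sim F\,\frac2\pi\int_I\gamma_0$.

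Now fix a small $\epsilon>0$ and put $z=\epsilon^3y$. We discard three sets.

- The set $|E_1|>\epsilon y$ has measure $O(1/(\epsilon y))=o(F)$.
- The set $|R_z|>\epsilon y$ has measure at most $(C\epsilon+o(1))F$, by Lemma A.3.
- The set where two of the $V_\rho$ exceed $z$ has measure $O(L^2/z^2)$ by Lemma A.2, even when counted once for each pair. This is $o(F)$: if $y\le\sqrt M$ then $\log Y\ge L/2$ and $y/L\to\infty$, and otherwise $L^2/y\to0$.

Elsewhere, $S$ is within $3\epsilon y$ of the only $Z_\rho$ with $V_\rho>z$, or of zero if there is none. The measure of $\{|S|>y\}\cap I$ therefore lies between $N((1+3\epsilon)y)$ and $N((1-3\epsilon)y)$, up to $(C\epsilon+o(1))F$. Let $\epsilon\to0$. ∎

### A.5 The Bulk

**Proposition A.5.** For every interval $I\subset\Omega$ and real $\xi$,

$$\int_Ie^{i\xi S/L}\,d\alpha\to\int_Ie^{-\gamma_0|\xi|}\,d\alpha .$$

*Proof.* **Reduction.** Fix a small $\epsilon>0$ and put $z=\epsilon L$. Lemma A.3 gives $\|R_z/L\|_2\le C\sqrt\epsilon+o(1)$. Outside a set of measure $O(\epsilon)$, no fraction has $|s|<\epsilon/L$, and all fractions with $|s|\le1/z$ lie in blocks with $M^{\epsilon^2}\le Q\le M^{1-\epsilon^2}$. From now on $Q$ lies in this range, where $V_\rho>z$ means $|s|<1/z$. The mean number of such fractions is $O(1/\epsilon)$.

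Define

$$\Gamma_q(t,\zeta,\zeta')=\big(e^{i\xi\Psi_q(\zeta,\zeta')/t}-1\big)\mathbf 1[\epsilon\le|t|\le1/\epsilon],\qquad G_Q=\sum_{\rho\in\mathcal F_Q}\Gamma_q(Ls,\zeta,\zeta').$$

The summands of $G_Q$ have disjoint supports for large $M$. By Lemma A.1, replacing $e^{i\xi S/L}$ with $\prod_Q(1+G_Q)$ changes the integral by $O(\sqrt\epsilon)+o(1)$.

Freezing $w_*$ on subintervals of length $h$ costs a further $O(h/\epsilon^2)$. We may let $h\to0$ at fixed $\epsilon$, so we assume that $w_*$ is constant on $I$. Constants may now depend on $\epsilon$ and $\xi$.

Let $\bar\Gamma_q(t)$ be the mean of $\Gamma_q$ over both phases, and put

$$\bar G_Q=\sum_{\rho\in\mathcal F_Q}\bar\Gamma_q(Ls),\qquad m_Q=\sum_{Q\le q<2Q}\frac{\varphi(q)}{Lq^2}\int\bar\Gamma_q(t)\,dt .$$

Then $m_Q=O(1/L)$. By F2, $\sum_Qm_Q$ tends to $m^{(\epsilon)}=(1-2\epsilon^2)\frac6{\pi^2}\sum_c\pi_c\int\bar\Gamma_c$. Imaginary parts cancel under $t\mapsto-t$, and $\int_{\mathbb R}(1-\cos(\beta/t))\,dt=\pi|\beta|$. So $m^{(\epsilon)}\to-\gamma_0|\xi|$ as $\epsilon\to0$. It remains to show

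$$\int_I\prod_Q(1+G_Q)\to|I|\exp m^{(\epsilon)}.\tag{9}$$

**Local averages.** Let $\mathcal A_\ell f(\alpha)$ be the mean of $f$ over $[\alpha,\alpha+\ell]$, and fix $0<\nu<\epsilon^2$. Directly from the definitions, $\operatorname{Var}G_Q\le CQM$ and $\operatorname{Var}\bar G_Q\le CQ^2$. We claim that, for some $\kappa>0$,

$$\|\mathcal A_\ell(G_Q-\bar G_Q)\|_1\le CM^{-\kappa}\quad\text{for }\ell=M^{\nu/2}/(QM),\tag{10}$$

$$\|\mathcal A_\ell(\bar G_Q-m_Q)\|_1\le CM^{-\kappa}\quad\text{for }\ell=M^{\nu/2}/Q^2 .\tag{11}$$

For (10), the windows that contain one of the $O(Q^2)$ support endpoints have measure $O(M^{-\nu/2})$. On any other window that meets the support, there is a single fraction, and $t=Ls$ varies by $O(LM^{-\nu/2})$. So we may freeze $t$.

The function $\Gamma_q-\bar\Gamma_q$ is Lipschitz in the phases and has mean zero. Its Fejér mean of degree $D=\lfloor M^{\nu/20}\rfloor$ approximates it within $O(\log D/D)$. That mean has $O(D^2)$ nonconstant characters with bounded coefficients. On the window, the phase of each character has monotone derivative

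$$qM\big(j_1+j_2/\alpha+O(D/Q^2)\big).$$

Outside a set of $\alpha$ of measure $O(1/D)$, all the numbers $|j_1+j_2/\alpha|$ are at least $D^{-3}$. There F1 bounds the window average of the Fejér mean by $O(D^5M^{-\nu/2})=O(M^{-\nu/4})$. This proves (10).

For (11), $\bar G_Q$ agrees near $\Omega$ with a 1-periodic function of mean $m_Q$. By F3, its $m$-th Fourier coefficient, for $m\ne0$, is $O(Q^{-2}\sum_{q<2Q}\gcd(q,m))=O(d(|m|)/Q)$. Averaging multiplies this coefficient by $O(\min(1,1/(|m|\ell)))$. Parseval's identity and F3 bound the squared $L^2$ norm by $CL^3/(Q^2\ell)=CL^3M^{-\nu/2}$.

**Factorization.** Expand the product in (9). By Lemma A.2, $\int|G_{Q_1}\cdots G_{Q_k}|\le(C/L)^k$ for distinct $Q_i$. The terms of order $k$ thus total at most $C^k/k!$, and we may treat each $k$ separately.

Call a tuple *separated* if any two of the $2k$ numbers $Q_i^2$ and $Q_iM$ differ by a factor of at least $M^\nu$. The other tuples contribute $O_k(\nu)$.

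For a separated tuple, assign frequency $QM$ to a factor $G_Q$ and frequency $Q^2$ to a factor $\bar G_Q$. Take the factor of highest frequency $\omega$. Replace it by $\bar G_Q$ if it is $G_Q$, and by $m_Q$ if it is $\bar G_Q$. The integral changes by $\int fh$, where $f$ is the difference of the two factors and $h$ is $\mathbf 1_I$ times the remaining ones. Both are bounded, and $\operatorname{Var}h\le C\omega M^{-\nu}$. With $\ell=M^{\nu/2}/\omega$, estimates (10) and (11) give

$$\Big|\int fh\Big|\le\|h\|_\infty\|\mathcal A_\ell f\|_1+\|f\|_\infty\,\ell\operatorname{Var}h=O(M^{-\kappa}+M^{-\nu/2}).$$

After $2k$ replacements, the integral is $|I|\prod_im_{Q_i}$ up to a negative power of $M$. There are only $O(L^k)$ tuples. Letting $M\to\infty$ and then $\nu\to0$, the terms of order $k$ converge to $|I|(m^{(\epsilon)})^k/k!$. This proves (9). ∎

### A.6 The Main Statements

*Proof of Theorem 5.1.* The $O(1)$ in (5) can be absorbed into $E_\infty$. So both propositions hold with $M^2r\mu_1b(r)$ in place of $S$. Proposition A.5 holds on every interval, and therefore gives joint convergence of $(\alpha,S/L)$ to $(\alpha,\gamma_0(\alpha)\mathcal C)$. With (6), this is part (a).

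For part (b), we claim that for every sequence $0<y=o(M)$,

$$|\{\alpha\in I:|S|>y\}|\sim\int_I\frac2\pi\arctan\frac{\gamma_0\log(M/y)}y\,d\alpha .$$

Pass to a subsequence on which $y/L$ converges in $[0,\infty]$. Proposition A.5 covers finite limits, since the limiting law is continuous. Proposition A.4 covers the infinite limit.

The event $|b|>\tau$ has threshold $y=\tau M^2r\mu_1$. Approximate this threshold and the density of $r$ from above and below by step functions. Multiplying the argument of $\arctan$ by a constant changes its value by at most that factor. So the claim and (6) give (4).

Finally, rounding $r$ and the product to $P$ bits moves $kr$ by $O(M2^{-P})$. The stored value then changes only on a set of measure $O(M2^{-P})$, and only by $O(1)$. Summing over $k$ changes $S$ by $O(M^22^{-P})=O(1)$ in $L^1$, which is absorbed into $E_1$. ∎

*Proof of Corollary 5.2.* Let $F$ be the claimed rate, so that $F/u\to\infty$. Divide (1) by $\lambda ur\sqrt{n\mu_2}$. The check fails precisely when $|\beta+\Xi|>H$, where

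$$\beta=\frac{T\,b(r)}u,\qquad H=\frac{\|x\|_2}{\sqrt{n\mu_2}} .$$

Given $r$, the term $\Xi$ is a sum of independent centered variables, with total variance at most $(1+u)^2/\lambda^2$. Hence $\Xi\to0$ and $H\to1$ in probability, uniformly in $r$.

For fixed $\epsilon>0$, the conditional failure probability therefore tends to 1 where $|\beta|>1+\epsilon$, and to 0 where $|\beta|<1-\epsilon$. By (4), $\Pr[|\beta|>1\pm\epsilon]=(1+O(\epsilon)+o(1))F$ and $\Pr[|\beta|>0.01]=O(F)$. So the scalars with $|\beta|>0.01$ contribute $(1+O(\epsilon)+o(1))F$.

If $|\beta|\le0.01$, failure requires $H<0.95$ or $|\Xi|>0.94$. The lower-tail Chernoff bound for nonnegative variables with bounded second moments gives the first event probability $e^{-\Omega(n)}$. This is $o(u)$, because $n/\lambda^2\to\infty$.

For the second event, each error is at most $urx_i$, and $x_i$ has a uniformly bounded exponential moment. Since $\lambda=o(\sqrt n)$, Chernoff's bound gives probability at most $2\exp(-(0.94^2-o(1))\lambda^2/2)$. This is $o(u)$, because $\lambda^2\ge3\log(1/u)$. Both contributions are $o(F)$, and letting $\epsilon\to0$ completes the proof. ∎
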